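# Polylogarithmic Scaled Regret for Diversified Recommendation and Its Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive recommender systems learn from clicks how much a user values relevance and diversity. The Linear Modular Dispersion Bandit (LMDB) of Ding et al. (2021) models this task. For lists of $K$ items and $D$ features, their main theorem bounds the $n$-step regret against $1/4$ of the optimal reward by $\tilde O(KD\sqrt n)$. We improve both the fraction and the rate. For arbitrary metrics, we give a polynomial-time algorithm whose regret against $1/2$ of the optimum is $O(D^2K\log^2(nK))$. Under the Strongish Planted Clique Hypothesis, polynomial-time learners can neither reach a larger constant fraction nor improve $D^2K$ by more than logarithmic factors, although unlimited computation achieves $\tilde O(DK+D^2)$. For distances of negative type, which include the cosine distance, we reach any fixed fraction $1-\varepsilon$ in polynomial time with regret $\tilde O(DK+D^2/\varepsilon)$. We give unconditional lower bounds for both terms.

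## 1 Introduction

An interactive recommender system repeatedly shows a list of items and adjusts to the user's clicks. A list of relevant but nearly identical items is rarely useful, and users differ in how much variety they want. Ding et al. (2021) therefore proposed LMDB, in which the reward is an unknown linear combination of modular relevance functions and dispersion functions.

Maximizing this reward is NP-hard even when the preferences are known, so the learner is compared with a fraction $\gamma$ of the optimum. The LMDH algorithm of Ding et al. builds its list greedily from upper confidence bounds. Their analysis gives $\gamma=1/4$ and regret of order $\sqrt n$, and they leave a better ratio as future work.

Better offline ratios are known, but two difficulties arise in using them. First, a sum of upper confidence bounds is not a modular function plus a dispersion function. Second, the learner receives feedback only on the marginal gains along the displayed list, whereas offline algorithms may rely on other gains.

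In this paper, we design search procedures whose errors can be charged to the displayed list. The resulting guarantees are below. The notation $\tilde O$ hides logarithmic factors, and the cost is the expected number of score evaluations per round.

| Method | Distances | $\gamma$ | Scaled regret | Cost |
|---|---|---|---|---|
| Ding et al. | metric | $1/4$ | $\tilde O(KD\sqrt n)$ | $O(KL)$ |
| Single-item greedy | metric | $1/4$ | $\tilde O(DK+D^2)$ | $O(KL)$ |
| Single-item greedy | metric | $1/2$ | $\tilde O(DK+D\sqrt{nK})$ | $O(KL)$ |
| Pair greedy | metric | $1/2$ | $\tilde O(D^2K)$ | $O(KL^2)$ |
| Random replacement | negative type | $1-\varepsilon$, $\varepsilon\ge 10/K$ | $\tilde O(DK+D^2/\varepsilon)$ | $O(K^2L)$ |

Here $L$ is the number of items. Our contributions are the following: (1) we show that the greedy search of Ding et al. has ratio exactly $1/2$, and we analyze a block version and a local search under optimistic scores; (2) we combine these searches with a variance-weighted estimator; (3) we prove scaled regret bounds that are polylogarithmic in $n$; (4) we prove lower bounds, including a nearly tight trade-off between running time and regret.

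## 2 Related Work

### 2.1 Diversified Recommendation

For a modular function plus metric dispersion, Gollapudi and Sharma (2009) obtain ratio $1/2$ by a reduction to pure dispersion. Borodin, Lee, and Ye (2012) obtain $1/2$ for submodular relevance by running greedy on a modified objective. They also relate the barrier at $1/2$ to planted clique. Zadicario and Milo (2026) study noisy and subsampled versions of this algorithm. Their version that uses the unmodified objective has a guarantee of about $1-2/e$.

For pure dispersion, Birnbaum and Goldman (2006) use factor-revealing linear programs to show that adding $p$ items at a time gives ratio $(K+p-2)/(2K-2)$. Our first search is their algorithm, with an inductive analysis that allows relevance terms and arbitrary overestimates. For distances of negative type, Cevallos, Eisenbrand, and Zenklusen (2017) show that local search has ratio $1-O(1/K)$. Our second search relies on their exchange inequality. All of these results are offline.

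### 2.2 Interactive Recommendation

Optimistic greedy selection of diverse lists goes back to Yue and Guestrin (2011), who treat submodular rewards. For purely modular rewards, Takemura et al. (2021) prove the rate $\tilde O(D\sqrt{nK}+DK)$, whose second term is the cost of choosing $K$ items before seeing feedback. Ann, Hwang, and Oh (2026) study diversity under a multinomial logit choice model.

Our estimator combines two known ideas. Vial et al. (2022) exploit the small variance of rare clicks, and Zhou and Gu (2022) weight observations by both variance and uncertainty. Our confidence proof follows the recursion of Dani, Hayes, and Kakade (2008).

Slack in an approximation ratio can pay for exploration. This is also used in the preprint *Approximation Regret for Combinatorial Bandits via Feasible Linearizations* (2026), which obtains horizon-independent bounds strictly below the factor of a given approximation proof. Our polylogarithmic bound holds at the optimal constant $1/2$ itself, and we determine its dependence on $D$, $K$, and the running time.

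## 3 Problem Formulation

Let $E=\{1,\dots,L\}$ be the ground set and let $K\ge2$. The user's preferences are $\eta=(\theta,\beta)\in\mathbb R^{d+m}$, and $D=d+m$. We seek a set of $K$ items that maximizes
$$F(A)=r(A)+h(A).$$

**Modular Function.** Item $a$ has features $z_a\in\mathbb R^d$ and relevance $r(a)=\theta^\top z_a$. We write $r(A)=\sum_{a\in A}r(a)$. As in Ding et al., $r(a)\ge0$.

**Dispersion Function.** The distances $h_1,\dots,h_m$ are symmetric and nonnegative, with $h_i(a,a)=0$. As in Ding et al., $\beta\ge0$. Put $h=\sum_i\beta_ih_i$ and
$$h(A)=\sum_{\{a,a'\}\subseteq A}h(a,a'),\qquad h(A,A')=\sum_{a\in A,\,a'\in A'}h(a,a').$$
An instance is *metric* if each $h_i$ satisfies the triangle inequality. Distinct items may be at distance zero. An instance has *negative type* if, for each $i$, $\sum_{a,a'}x_ax_{a'}h_i(a,a')\le0$ whenever $\sum_ax_a=0$. Both properties pass to $h$. The cosine distance used in the experiments of Ding et al. has negative type but is not a metric.

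**Local Linearity.** The gain from adding $a\notin A$ is $\mu(a|A)=\eta^\top\Delta(a|A)$, where
$$\Delta(a|A)=\Big(z_a,\ \sum_{a'\in A}h_1(a,a'),\ \dots,\ \sum_{a'\in A}h_m(a,a')\Big).$$
For a list $A=(a_1,\dots,a_K)$ with prefixes $A^k=\{a_1,\dots,a_k\}$, we have $F(A)=\sum_k\mu(a_k|A^{k-1})$.

**Optimization.** Both searches use only a score $U(a|A)$, which will later be an upper confidence bound on $\mu(a|A)$.

> **Algorithm 1: Block Greedy Search** (block size $1\le p\le K$)
> 1. Divide the $K$ positions into $\lceil K/p\rceil$ consecutive blocks. All have size $p$, except that the first may be smaller.
> 2. Fill the blocks in order. For each block, choose the ordered tuple of distinct unused items that maximizes the sum of $U(a_k|A^{k-1})$ over its positions.

> **Algorithm 2: Random Replacement Search**
> 1. Start from any list of $K$ items.
> 2. With probability $1/(K^2+1)$, return the list in its current order.
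> 3. Otherwise delete a uniformly random entry, leaving a list $W$. Append an item of $\arg\max_{a\notin W}U(a|W)$ at the end, and go to step 2.

Define
$$\rho_p=\frac12+\frac{p-1}{2(p\lceil K/p\rceil-1)}\ \ge\ \frac12+\frac{p-1}{4K}.$$

**Theorem 1.** *Suppose $U(a|A)\ge\mu(a|A)$ whenever $|A|<K$ and $a\notin A$. Let $O$ be any set of $K$ items.*

*(a) On a metric instance, or on any instance if $p=K$, the output of Algorithm 1 satisfies*
$$\sum_{k=1}^KU(a_k|A^{k-1})\ge r(O)+\rho_p\,h(O).$$

*(b) Suppose also that $U(a|A)\le\mu(a|A)+b(\Delta(a|A))$, where $b:\mathbb R^D\to[0,1]$ satisfies $b(x\pm y)\le b(x)+b(y)$. On an instance of negative type, the output of Algorithm 2 satisfies*
$$\mathbb E\Big[F(A)+14\sum_{k=1}^Kb\big(\Delta(a_k|A^{k-1})\big)\Big]\ge\frac{K-2}{K+3}F(O).$$

With $p=1$ and $U=\mu$, Algorithm 1 is the greedy search of Ding et al., so part (a) raises its ratio from $1/4$ to $1/2$. This is tight. Take $K$ items of relevance zero at mutual distance 2, and $K$ items of tiny positive relevance at distance 1 from all other items. Greedy selects the second group.

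The regret proof of Ding et al. applies their offline guarantee to the confidence bounds, although these need not have the modular-plus-dispersion form. Part (a) supplies the inequality needed at that step. Theorem 1 is proved in Appendix A.

## 4 Linear Modular Dispersion Bandit

The learner knows the features and the distances, but not the true preferences $\eta^*$, which define $F$ and $\mu$. In round $t\le n$, it receives a candidate set $E_t\subseteq E$ with $|E_t|\ge K$. This set may depend on the past. The learner displays a list $A_t=(a_1^t,\dots,a_K^t)$ from $E_t$ and observes clicks $w_{t,1},\dots,w_{t,K}$. Given the past and the list, the clicks are independent Bernoulli variables with means $\mu(a_k^t|A_t^{k-1})$.

We assume $\|\eta^*\|_2\le1$. For $|A|<K$ and $a\notin A$, we assume $\mu(a|A)\in[0,1]$ and $\|\Delta(a|A)\|_2\le B$, where $B\ge1$ is known. The bound of Ding et al. corresponds to $B=1$.

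## 5 Learning Algorithm

Our algorithm replaces the ridge regression of LMDH by a weighted regression. Set
$$\Lambda=D\ln\big(1+(nKB)^2\big),\qquad \alpha=\sqrt{7\Lambda}.$$

> **Algorithm 3: Weighted LMDH**
>
> Initialize $\Phi_1=I_D$ and $\psi_1=0$. In each round $t$:
> 1. Put $\hat\eta_t=\Phi_t^{-1}\psi_t$ and $\omega_t(\zeta)=\alpha\|\zeta\|_{\Phi_t^{-1}}$.
> 2. Define $U_t(a|A)=\min\{1,\hat\eta_t^\top\zeta+\omega_t(\zeta)\}$, where $\zeta=\Delta(a|A)$.
> 3. Run Algorithm 1 or 2 on $E_t$ with score $U_t$. Display its output $A_t$ and observe the clicks.
> 4. Put $\zeta_{t,k}=\Delta(a_k^t|A_t^{k-1})$ and $v_{t,k}=\max\{U_t(a_k^t|A_t^{k-1}),\ \omega_t(\zeta_{t,k}),\ 1/(nK)\}$.
> 5. Update $\Phi_{t+1}=\Phi_t+\sum_k\zeta_{t,k}\zeta_{t,k}^\top/v_{t,k}$ and $\psi_{t+1}=\psi_t+\sum_kw_{t,k}\zeta_{t,k}/v_{t,k}$.

Given $\Phi_t^{-1}$, one score takes $O(D^2+Km)$ arithmetic operations. In each round, Algorithm 1 evaluates $O(KL^p)$ scores, and Algorithm 2 evaluates $O(K^2L)$ scores in expectation.

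## 6 Regret Analysis

Let $A_t^*$ be an optimal list from $E_t$. We use the scaled regret of Ding et al.,
$$R^\gamma(n)=\sum_{t=1}^n\mathbb E\big[F(A_t^*)-F(A_t)/\gamma\big],$$
which is nondecreasing in $\gamma$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 2.** *Run Algorithm 3 in either of the following ways:*

- *with Algorithm 1 on a metric instance (or on any instance if $p=K$), setting $\rho=\rho_p$;*
- *with Algorithm 2 on an instance of negative type, setting $\rho=(K-2)/(K+3)$.*

*Then, simultaneously for all $\gamma\in[1/4,\rho]$,*
$$R^\gamma(n)\le C\left(K\Lambda+\min\Big\{\Lambda\sqrt{nK},\ \frac{\Lambda^2}{\rho-\gamma}\Big\}\right),$$
*where the last fraction is infinite if $\gamma=\rho$. In particular, on metric instances the choice $p=2$ gives*
$$R^{1/2}(n)=O\big(D^2K\log^2(nKB)\big).$$

More generally, block size $p\ge2$ gives $R^{1/2}(n)=\tilde O(DK+D^2K/p)$. For negative type and fixed $\varepsilon\in(0,3/4]$, use Algorithm 2 when $K\ge10/\varepsilon$, and use $p=K$ otherwise. This takes polynomial expected time and gives $R^{1-\varepsilon}(n)=\tilde O(DK+D^2/\varepsilon)$. Theorem 2 is proved in Appendix B.

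Our computational lower bound uses the *Strongish Planted Clique Hypothesis* (SPCH) of Manurangsi, Rubinstein, and Schramm (2021). It asserts that, for some $\delta\in(0,1/2)$, no $\nu^{o(\log\nu)}$-time algorithm accepts $G(\nu,1/2)$ with probability at most $1/3$ while accepting with probability at least $2/3$ when a clique of size $\lceil\nu^\delta\rceil$ is planted. Write
$$\Psi(\varepsilon)=\min\Big\{nK\varepsilon,\ \frac{D^2}{\varepsilon\ln K}\Big\}.$$

**Theorem 3.** *Let $m\ge1$ and $D\ge50$.*

*(a) Let $1/4\le\gamma\le1-1/K$. Every learner has $R^\gamma(n)\ge c\Psi(1-\gamma)$ on some instance with $B=1$, and $R^\gamma(n)\ge cK\min\{n,D\}$ on some instance with $B=\sqrt D$. These instances are both metric and of negative type.*

*(b) Assume SPCH. Let the integers $n,d,m,p$ and the rational $\gamma$ be computable functions of $K$, with $1\le p\le K$ and $p\to\infty$. Consider a randomized learner with total running time $f(K)L^{o(p)}$, where $f$ is computable. For infinitely many $K$, there is a metric instance with $B=1$ on which*
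$$R^\gamma(n)\ge\begin{cases}c\,\Psi(1/2-\gamma+p/K)&\text{if }1/4\le\gamma\le1/2,\\ c\,(\gamma-1/2)\,nK&\text{if }1/2+6p/K\le\gamma\le1.\end{cases}$$

Part (b) applies to every polynomial-time learner with $p=\lceil\log_2K\rceil$. Such a learner therefore has linear regret at every constant $\gamma>1/2$. For $n\ge D^2K$, it has $R^{1/2}(n)=\Omega(D^2K/\log^2K)$. For general $p$ and such $n$, time $L^{o(p)}$ forces $R^{1/2}(n)=\Omega(D^2K/(p\log K))$, which nearly matches the trade-off achieved by Algorithm 1.

When $n\ge D^2K$ and $B\ge\sqrt D$, the two theorems determine the best polynomial-time regret up to logarithmic factors:

- For metrics and $\gamma\in[1/4,1/2]$, it is $DK+D^2/(1/2-\gamma+1/K)$, in the conditional sense of part (b).
- For negative type and $\gamma\in[1/4,1-10/K]$, it is $DK+D^2/(1-\gamma)$, unconditionally.

Theorem 3 is proved in Appendix C.

## 7 Conclusion and Future Work

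An efficient LMDB learner can collect half of the optimal reward for arbitrary metrics, with a loss that is polylogarithmic in the horizon. For distances of negative type, the same holds for every fixed fraction below one. Under SPCH, efficiency at the fraction $1/2$ multiplies the $D^2$ term of the regret by about $K$.

Our main lower bounds use ground sets that are exponentially large in $D$. It remains open whether a factor $D$ can be replaced by $\log L$ for small catalogs. Our results are theoretical, and an empirical comparison is left for future work.

## Appendix A: Proof of Theorem 1

### Part (a)

Let $y_k=\frac12+\frac{p-1}{2(p\lceil k/p\rceil-1)}$, with $y_k=1/2$ when $p=1$. Then $y_k\le1$ and $y_K=\rho_p$.

Suppose a block starts with prefix $A$ and $k$ unfilled positions. Put $r_A(S)=\sum_{a\in S}\mu(a|A)$. We show by induction on $k$ that the total score of the remaining positions is at least $r_A(O)+y_kh(O)$, for every $k$-set $O$ disjoint from $A$. The case $A=\emptyset$ is the theorem.

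Since $U\ge\mu$, any set $T$ that could fill the next block has score at least $r_A(T)+h(T)$, in any order. If this is the last block, taking $T=O$ proves the claim. This case does not use the triangle inequality.

Otherwise, let $P$ be the chosen block. Then $\ell=k-|P|$ is a positive multiple of $p$, and $p\lceil k/p\rceil=\ell+p$. Put $s=|P\setminus O|$ and $O'=O\setminus P$, so that $|O'|=\ell+s$.

Let $Q$ be a uniformly random $\ell$-subset of $O'$. The set $O\setminus Q$ could have filled the block, and $Q$ is disjoint from $A\cup P$. By the greedy choice and the induction hypothesis for $Q$, the remaining score is at least
$$r_A(O)+h(O\setminus Q)+h(P,Q)+y_\ell h(Q).$$
Each pair of $O$ that meets $P$ appears here with coefficient one. The expression therefore equals
$$r_A(O)+h(O)-h(O')+\big[h(O'\setminus Q)+h(P\setminus O,Q)+y_\ell h(Q)\big].$$
Since $y_k\le1$, it suffices to show that the bracket has expectation at least $y_kh(O')$. This is trivial if $|O'|=1$, so assume $|O'|\ge2$.

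Summing the triangle inequality over the pairs of $O'$ gives $h(\{a\},O')\ge h(O')/(\ell+s-1)$ for every item $a$. Also, $y_\ell\,\ell(\ell-1)=\ell(\ell+p-2)/2$. Hence the expectation of the bracket is at least $h(O')$ times
$$\frac{s(s-1)+s\ell+\ell(\ell+p-2)/2}{(\ell+s)(\ell+s-1)}=\frac12+\frac{s(s-1)+\ell(p-1)}{2(\ell+s)(\ell+s-1)}.$$
This is at least $y_k=\frac12+\frac{p-1}{2(\ell+p-1)}$, because
$$\big[s(s-1)+\ell(p-1)\big](\ell+p-1)-(p-1)(\ell+s)(\ell+s-1)=\ell(p-s)(p-s-1),$$
and a product of two consecutive integers is nonnegative. ∎

### Part (b)

We use the following exchange inequality.

**Lemma 1** (Cevallos, Eisenbrand, and Zenklusen 2017, Lemma 8). *Let $h$ have negative type, let $|X|=|O|=K\ge2$, and let $\pi:X\to O$ be a bijection that fixes each element of $X\cap O$. Then*
$$\sum_{a\in X}\big[h(X-a+\pi(a))-h(X)\big]\ge\Big(1-\frac2K\Big)h(O)-\Big(1+\frac2K\Big)h(X).$$

The corresponding sum for $r$ equals $r(O)-r(X)$. Since $r\ge0$, the inequality also holds with $F$ in place of $h$.

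**Progress of the search.** Let the replacements continue forever, producing lists $X_0,X_1,\dots$. The output is $A=X_T$, where $T$ is independent of this sequence and $\Pr(T\ge j)=\chi^j$ with $\chi=K^2/(K^2+1)$.

Suppose step $j$ deletes $a$, leaves $W_j$, and appends $o_j$. Put $b_j=b(\Delta(o_j|W_j))$ and $f_j=\mathbb EF(X_j)$. Fix $\pi$ as in Lemma 1 for $X=X_{j-1}$. Since $\pi(a)\notin W_j$,
$$\mu(o_j|W_j)+b_j\ge U(o_j|W_j)\ge\mu(\pi(a)|W_j).$$
Averaging over $a$ and applying Lemma 1 gives
$$f_j-f_{j-1}+\mathbb Eb_j\ge\frac{(K-2)F(O)-(K+2)f_{j-1}}{K^2}.$$
Multiply by $\chi^j$ and sum over $j\ge1$. We have
$$\sum_j\chi^j=K^2,\qquad\sum_j\chi^jf_{j-1}=K^2\,\mathbb EF(A),\qquad\sum_j\chi^j(f_j-f_{j-1})=\mathbb EF(A)-f_0.$$
Since $f_0\ge0$, it follows that
$$(K+3)\,\mathbb EF(A)+\mathbb E\sum_{j=1}^Tb_j\ge(K-2)F(O).\tag{1}$$

**Charging the errors to the output.** Let $b_{j,s}$ be the average of $b(\Delta(o_j|S))$ over the $s$-subsets $S$ of $W_j$. If $S_1\cup S_2=W_j$, then
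$$\Delta(o_j|W_j)=\Delta(o_j|S_1)+\Delta(o_j|S_2)-\Delta(o_j|S_1\cap S_2).$$
For $0\le s\le K-1$, average over all such pairs with sizes $\lceil(K-1+s)/2\rceil$ and $\lfloor(K-1+s)/2\rfloor$. Their intersection has size $s$, so the hypothesis on $b$ gives
$$b_j\le b_{j,\lceil(K-1+s)/2\rceil}+b_{j,\lfloor(K-1+s)/2\rfloor}+b_{j,s}.$$
When we sum over $s$, each size occurs at most five times. Thus
$$Kb_j\le5\sum_{s=0}^{K-1}b_{j,s}.\tag{2}$$

Now condition on $T\ge j$ and on the first $j$ steps. Treat a reinserted item as a new entry. All later entries are placed after $o_j$, so its predecessors in the output are the surviving entries of $W_j$.

At each later step, stopping is $1/K$ times as likely as deleting any specified entry. The probability that the entry $o_j$ survives with exactly $s$ predecessors is therefore
$$\frac{1/K}{s+1+1/K}\prod_{i=s+1}^{K-1}\frac{i}{i+1+1/K}=\frac1{K^2}\prod_{i=s+1}^{K}\frac{i}{i+1/K}\ge\frac1{eK^2}.$$
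By symmetry, on this event the predecessors form a uniformly random $s$-subset of $W_j$. Summing over the inserted entries and using (2), we get
$$\mathbb E\sum_{k=1}^Kb\big(\Delta(a_k|A^{k-1})\big)\ge\frac1{eK^2}\,\mathbb E\sum_{j=1}^T\sum_{s=0}^{K-1}b_{j,s}\ge\frac1{5eK}\,\mathbb E\sum_{j=1}^Tb_j.$$
Substitute this into (1), divide by $K+3$, and use $5e<14$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal E_t$ be the event $\|\hat\eta_t-\eta^*\|_{\Phi_t}\le\alpha$, and let $\mathcal E=\bigcap_{t\le n}\mathcal E_t$. Put $b_t(\zeta)=\min\{1,2\omega_t(\zeta)\}$, which satisfies $b_t(x\pm y)\le b_t(x)+b_t(y)$. On $\mathcal E_t$,
$$\mu(a|A)\le U_t(a|A)\le\mu(a|A)+b_t(\Delta(a|A)).\tag{3}$$
Since $v_{t,k}\ge1/(nK)$, we always have $\ln\det\Phi_{n+1}\le\Lambda$. Also, $\Lambda\ge\max\{1,2\ln(nK)\}$. We need two lemmas.

**Lemma 2.** $\Pr(\mathcal E)\ge1-1/(nK)$.

*Proof.* Number the clicks $j=1,\dots,nK$ in order, and let $\mu_j$ be the mean of click $j$. Define
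$$x_j=\frac{\zeta_j}{\sqrt{v_j}},\qquad\xi_j=\frac{w_j-\mu_j}{\sqrt{v_j}},\qquad V_j=I+\sum_{i\le j}x_ix_i^\top,\qquad S_j=-\eta^*+\sum_{i\le j}\xi_ix_i,$$
and let $Z_j=S_j^\top V_j^{-1}S_j$. Then $Z_0\le1$ and $Z_{(t-1)K}=\|\hat\eta_t-\eta^*\|_{\Phi_t}^2$.

Put $q=x_j^\top V_{j-1}^{-1}x_j$ and $g=x_j^\top V_{j-1}^{-1}S_{j-1}$. The Sherman–Morrison formula gives
$$Z_j-Z_{j-1}=Y-\frac{g^2}{1+q},\qquad\text{where }Y=\frac{2\xi_jg+\xi_j^2q}{1+q}.$$

Let $j^*$ be the first index with $Z_{j^*}>\alpha^2$, or infinity if there is none. Condition on everything before click $j$, including the list of its round $t$, and suppose $j\le j^*$. Then $\mathcal E_t$ holds, so $v_j\ge\mu_j$. Consequently $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le1$.

Since $V_{j-1}\succeq\Phi_t$ and $v_j\ge\omega_t(\zeta_j)$, we have $|\xi_j|\sqrt q\le1/\alpha$. Since $Z_{j-1}\le\alpha^2$, we have $|g|\le\alpha\sqrt q$. Hence $|\xi_jg|\le1$ and $\xi_j^2q\le1$, which give
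$$|Y|\le3,\qquad\mathbb EY\le\frac q{1+q},\qquad\mathbb EY^2\le\frac{8g^2+2q}{1+q}.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$ with $x=Y/8$, we obtain
$$\mathbb E\,e^{(Z_j-Z_{j-1})/8}\le\exp\Big(\frac5{32}\cdot\frac q{1+q}\Big)\le(1+q)^{5/32}.$$

Now $\det V_j=(1+q)\det V_{j-1}$. Thus $\exp\big((Z_j-\frac54\ln\det V_j)/8\big)$, stopped at $j^*$, is a supermartingale. Markov's inequality yields
$$\Pr(j^*\le nK)\le\exp\Big(\frac{1+\frac54\Lambda-7\Lambda}8\Big)\le e^{-\Lambda/2}\le\frac1{nK}.\qquad∎$$

**Lemma 3.** *Let $M=\sum_tF(A_t)$. On $\mathcal E$,*
$$\sum_{t,k}b_t(\zeta_{t,k})\le2K\Lambda+64\Lambda^2+8\Lambda\sqrt M.$$

*Proof.* Put $q_{t,k}=\|\zeta_{t,k}\|^2_{\Phi_t^{-1}}/v_{t,k}$ and $Q_t=\sum_kq_{t,k}$. For positive semidefinite $X$, we have $\det(I+X)\ge1+\operatorname{tr}X$. Hence $\det\Phi_{t+1}\ge(1+Q_t)\det\Phi_t$, and
$$\sum_t\min\{1,Q_t\}\le2\sum_t\ln(1+Q_t)\le2\Lambda.$$
So at most $2\Lambda$ rounds have $Q_t>1$, and together they contribute at most $2K\Lambda$.

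In the remaining rounds, the $q_{t,k}$ sum to at most $2\Lambda$. Dropping indices, (3) gives $v\le\mu+2\omega+1/(nK)$. Since $\omega^2=\alpha^2qv$, solving the resulting quadratic inequality gives
$$\omega\le2\alpha^2q+\alpha\sqrt{q\big(\mu+1/(nK)\big)}.$$
By the Cauchy–Schwarz inequality, these rounds contribute at most
$$2\sum\omega\le56\Lambda^2+2\sqrt{14}\,\Lambda\sqrt{M+1}\le64\Lambda^2+8\Lambda\sqrt M.\qquad∎$$

We now prove the theorem. Condition on the past and on $E_t$. If $\mathcal E_t$ holds, then (3) and Theorem 1, applied to the ground set $E_t$, give for either search
$$\rho F(A_t^*)\le\mathbb E\Big[F(A_t)+14\sum_kb_t(\zeta_{t,k})\ \Big|\ \text{past},E_t\Big].$$
If $\mathcal E_t$ fails, we use $F(A_t^*)\le K$. Outside $\mathcal E$, the sum in Lemma 3 is at most $nK$.

Write $\bar M=\mathbb EM$. Summing over $t$ and applying Lemmas 2 and 3 and Jensen's inequality, we get
$$\rho\sum_t\mathbb EF(A_t^*)\le\bar M+15+14\big(2K\Lambda+64\Lambda^2+8\Lambda\sqrt{\bar M}\big).$$
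Since $\rho\ge1/4$ and $1/\gamma-1/\rho\ge\rho-\gamma$, there is an absolute constant $C_1$ with
$$R^\gamma(n)\le C_1\big(K\Lambda+\Lambda^2\big)+C_1\Lambda\sqrt{\bar M}-(\rho-\gamma)\bar M.$$

The last two terms together are at most $C_1\Lambda\sqrt{nK}$, because $\bar M\le nK$. Maximizing over $\bar M$ shows that they are also at most $C_1^2\Lambda^2/(4(\rho-\gamma))$.

It remains to absorb the term $\Lambda^2$. If $\Lambda^2\le nK$, it is at most the minimum in the theorem. Otherwise the trivial bound $R^\gamma(n)\le nK$ is already at most that minimum. ∎

## Appendix C: Proof of Theorem 3

We combine a graph, encoded in one distance, with a linear bandit, encoded in the other features. A learner that cannot find dense subgraphs has almost no surplus over half of the optimum, so it must pay for solving the linear bandit.

### The instances

Let $J$ be the largest perfect square with $24J\le\max\{d,m-1\}$. Then $J\ge D/200$. Fix a graph $G$ with at least $K$ vertices and a number $\varepsilon\in[1/K,2]$.

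An item is a pair $(v,u)$, where $v$ is a vertex and $u\in[24]^J$ is a *label*. All items are available in every round. Two items are *linked* if their labels are equal and their vertices are adjacent. For $a\ne a'$, define the metric
$$h_m(a,a')=\frac{1+\mathbf 1[a,a'\text{ are linked}]}{4(K-1)}.$$

For $a=(v,u)$, let $\phi(a)\in\mathbb R^{24J}$ have coordinates $\phi_{j,i}(a)=\mathbf 1[u_j=i]/(4\sqrt J)$. We encode $\phi$ in one of two ways:

- If $d\ge m-1$, its coordinates are relevance features.
- Otherwise, they define $24J$ further distances $(\phi_{j,i}(a)+\phi_{j,i}(a'))/(K-1)$ for $a\ne a'$.

All unused features are zero. In both cases $\|\Delta\|_2\le1$, and the label features of a full list $A$ sum to $\sum_{a\in A}\phi(a)$.

A distance of the form $c_a+c_{a'}$ for $a\ne a'$, with all $c_a\ge0$, is a metric. It also has negative type, since its quadratic form equals $-2\sum_ac_ax_a^2$ when $\sum_ax_a=0$. If $G$ has no edges, then $h_m$ has this form too.

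Draw $u^*$ uniformly from $[24]^J$ and put
$$\tau=10^{-7}\min\Big\{1,\ \frac{J^2}{n\varepsilon^2K\lceil\log_2K\rceil}\Big\}.$$
Give $h_m$ the weight $\tau$, and give coordinate $(j,i)$ the weight $\tau\varepsilon(2+48\cdot\mathbf 1[u_j^*=i])/\sqrt J$. Then $\|\eta^*\|_2\le102\tau\le1/2$, so all click means lie in $[0,1/2]$.

Let $\lambda(A)$ be the number of linked pairs in $A$. Let $\sigma(a)$ be the fraction of the $J$ entries in which the label of $a$ agrees with $u^*$. Then
$$F(A)=\frac\tau4\Big[\frac K2+\frac{\lambda(A)}{K-1}+\varepsilon\sum_{a\in A}\big(2+48\sigma(a)\big)\Big].\tag{4}$$

**Lemma 4.** *For any learner, put*
$$\lambda^*=\max_{|A|=K}\frac{\lambda(A)}{K(K-1)},\qquad\bar\lambda=\frac1n\sum_t\frac{\mathbb E\lambda(A_t)}{K(K-1)},$$
*where the expectation includes $u^*$. If $G$ has no edges or contains a $K$-clique, then*
$$\mathbb E_{u^*}R^\gamma(n)\ge\frac{\tau nK}4\Big[\frac12+\lambda^*-\frac{1/2+\bar\lambda}\gamma+26\varepsilon\Big]\qquad\text{for all }\gamma\ge1/4.$$

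*Proof.* Let $P$ be the joint law of $u^*$ and the interaction. Let $P_j$ be the same law after the indicator term is removed from the weights of the coordinates $(j,\cdot)$. Let $Y_j$ be the fraction of the $nK$ displayed items whose label agrees with $u^*$ in entry $j$. Under $P_j$, the interaction is independent of $u_j^*$, so $Y_j$ has mean $1/24$.

For a given list, the click means under the two laws differ by at most $24\tau\varepsilon/J$. Under $P$, the mean at position $k\ge2$ is at least $\tau(k-1)/(4K)$. At position 1, it is at least $\tau/(4K)$ in the first encoding, and both means are zero in the second.

For Bernoulli laws, $\mathrm{kl}(x,y)\le2(x-y)^2/y$ when $0<y\le1/2$. The chain rule gives
$$\mathrm{KL}(P_j\|P)\le2n\Big(\frac{24\tau\varepsilon}J\Big)^2\,\frac{4K(2+\ln K)}\tau\le\frac1{288},$$
where we used $2+\ln K\le4\ln K$ and the choice of $\tau$. Pinsker's inequality now gives $\mathbb E_PY_j\le1/12$.

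Thus $2+48\sigma(a)$ has expected average at most 6 over the displayed items. On the other hand, some list whose items all have label $u^*$ attains $\lambda^*$, and this quantity equals 50 for each of its items. The lemma follows from (4) and $50-6/\gamma\ge26$. ∎

Note that $\tau nK\varepsilon\ge c\Psi(\varepsilon)$.

### Part (a)

Take $G$ without edges and $\varepsilon=1-\gamma$. Then $\lambda^*=\bar\lambda=0$, and the bracket in Lemma 4 is at least $26\varepsilon-2(1-\gamma)=24\varepsilon$. Some value of $u^*$ therefore gives the first bound.

The second bound comes from the delay in feedback within a list, as in Takemura et al. (2021). Take $K$ items for each $(j,i)\in[J]\times[24]$, with $\phi$ equal to $\sqrt J$ times the unit vector of coordinate $(j,i)$. Add $K$ null items with $\phi=0$. Encode $\phi$ as above and set all other features to zero. Give coordinate $(j,i)$ the weight $\mathbf 1[u_j^*=i]/(2\sqrt J)$. Then $\|\eta^*\|_2=1/2$, all means lie in $[0,1]$, and $\|\Delta\|_2\le2\sqrt J\le\sqrt D$.

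In round $t\le J$, offer the items with $j=t$. Afterwards, offer only the null items. In round $t\le J$, the past is independent of $u_t^*$. The learner therefore earns $K/48$ in expectation, while the optimum is $K/2$. The regret averaged over $u^*$ is at least $\frac5{12}K\min\{n,J\}$. ∎

### Part (b)

Call a graph *$p$-sparse* if every set $S$ of at most $K$ vertices spans at most $p|S|$ edges. We use the following reduction.

**Lemma 5** (Manurangsi, Rubinstein, and Schramm 2021, Lemmas 4 and 5). *Let $\delta\in(0,1)$, $\ell\ge K\ge20$, $K\ell\le\nu^{0.99\delta}$, and $N=\lceil10K\nu^{(1-\delta)\ell}\rceil$. The randomized graph product maps a $\nu$-vertex graph $G_0$ to an $N$-vertex graph $G$, in time polynomial in $N$ and $\nu$, with the following properties.*

- *If $G_0$ has a clique of size $\lceil\nu^\delta\rceil$, then $G$ has a $K$-clique with probability at least $0.9$.*
- *If $G_0\sim G(\nu,1/2)$, then $G$ is $\big(10^7\log\nu/(\ell\delta^2)\big)$-sparse with probability at least $0.9$.*

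Suppose that, for all large $K$, the learner's regret is below the claimed bound on every metric instance with $B=1$. We derive an algorithm that contradicts SPCH.

**Low regret forces a dense list.** Let $G$ contain a $K$-clique, so that $\lambda^*=1/2$. Call a run *successful* if some displayed list has $\lambda(A_t)>pK$. We claim that a run succeeds with probability greater than $1/K$, over $u^*$, the clicks, and the learner's randomness. If not, then
$$\bar\lambda\le\frac p{K-1}+\frac1{2K}\le\frac{3p}K.$$

For $\gamma\le1/2$, use the instance with $\varepsilon=1/2-\gamma+p/K$. The bracket in Lemma 4 is at least
$$26\varepsilon-4(1/2-\gamma)-12p/K\ge14\varepsilon.$$
The average regret is then at least $c\Psi(\varepsilon)$, a contradiction.

For $\gamma\ge1/2+6p/K$, use the construction with $\varepsilon=0$ and $\tau=1/2$ instead. By (4), the regret is
$$\frac{nK}{8\gamma}\Big(\gamma-\frac12-\bar\lambda\Big)\ge\frac{nK}{16}\Big(\gamma-\frac12\Big),$$
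which is again a contradiction. This proves the claim.

**A test for cliques.** Given an $N$-vertex graph $G$, build the appropriate instance and simulate $3K$ independent runs. Accept if any run succeeds.

If $G$ has a $K$-clique, the test accepts with probability at least $1-e^{-3}>0.9$. If $G$ is $p$-sparse, grouping the items of a list by label shows that $\lambda(A)\le pK$ always, so the test never accepts.

The instance has $L=24^JN$ items, and all its numbers are rationals whose length is bounded in terms of $K$. The test therefore takes time $f_1(K)N^{O(1)+o(p)}$ for a computable function $f_1$.

**Contradicting SPCH.** Let $\delta$ be the constant in SPCH, and let $G_0$ have $\nu$ vertices. Choose $K=K(\nu)\to\infty$ slowly enough that $Kp\le\log\nu$, $f_1(K)\le\nu$, and all parameters can be computed in time polynomial in $\nu$. Put
$$\ell=\Big\lceil\frac{10^7\log\nu}{\delta^2p}\Big\rceil.$$
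For large $\nu$, the conditions of Lemma 5 hold. Apply its reduction and then the test.

A graph with a planted clique is accepted with probability at least $0.81$, and $G(\nu,1/2)$ is accepted with probability at most $0.1$. Since $N=\nu^{O(\log\nu/p)}$ and $p\to\infty$, the total running time is $\nu^{o(\log\nu)}$. This contradicts SPCH. ∎
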